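# A MAXIMUM PRINCIPLE FOR THE MINIMAL TIME CRISIS AND REGIONAL CONTROL PROBLEMS WITH ROUGH INTERFACES *VIA* LOCAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a maximum principle for control problems whose dynamics and running cost jump across finitely many interfaces, provided that these interfaces move irregularly in time. This hypothesis bears on the data only. It holds almost surely for smooth interfaces driven by a fractional Brownian motion of any Hurst index, if the noise is uniformly transverse to each interface and to each pairwise intersection. Additive noise on the state is a special case. Nothing is assumed about the contacts of the optimal path with the interfaces. The covector is continuous: the jumps of the hybrid maximum principle are replaced by a nonlinear equation driven by the local time of the path. For a free endpoint, the conditions are normal and equivalent to first-order stationarity. For a free endpoint and bounded coefficients, we also prove the stochastic maximum principle for adapted controls. For the time crisis with one rough interface, the regularized adjoint vectors are always bounded.

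## 1. Introduction

Optimality conditions for hybrid control problems usually rest on a hypothesis about the unknown optimal path. We show that noise of arbitrarily small amplitude, acting across the interfaces, makes any such hypothesis unnecessary.

The model case is the *time of crisis* of Doyen and Saint-Pierre [14], which is the time that a trajectory spends outside a set $K=\{\varphi\le0\}$. In a *regional* problem, the dynamics also changes from one region to the next. The hybrid maximum principle and its regional versions [3, 5, 7, 18, 19] deal with paths made of finitely many arcs, in general under a transverse condition at the junctions. Aseev [1, 2] needs no such structure when only the cost is discontinuous, but his multipliers may degenerate unless further conditions hold.

Bayen, Boumaza and Rapaport [6] smooth the time of crisis with mollifiers $h_n$. They show that the resulting adjoint vectors are bounded exactly when the integrals
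$$I_n=\int_0^T h_n(\varphi(x_n(t)))\,dt$$
along the regularized minimizers are bounded. Assuming finitely many crossings, they prove that this holds if the crossings are transverse, and fails at a two-sided tangency. Their aim is a criterion that does not involve the optimal path, and they ask about tangential crossings and more general hybrid problems.

Our starting point is that $I_n$ approximates an occupation density. Such a density is finite when a path crosses a level transversely. It can also be finite for the opposite reason, namely that the level oscillates so much that no path of bounded speed can follow it. This second mechanism acts on all admissible paths at once. We therefore consider moving interfaces $\{\varphi_i(t,x)=0\}$ which are *rough* (Def. 2.1). Every trajectory $x$ then has a local time $L_i^x$ on each interface, and the adjoint equation turns out to be
$$-dp=D_xf^\top p\,dt+\sum_i\,[H]_i(t,x,p)\,\nabla\varphi_i\,dL_i^x ,\tag{1.1}$$
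where $[H]_i$ is the jump of the *maximized* Hamiltonian across the $i$-th interface. We obtain the following results.

- For rough interfaces, every optimal process satisfies the maximum principle with (1.1) (Thm. 4.4). Corners, terminal constraints and nonconvex velocity sets are allowed, and no controllability is needed. For a free endpoint the conditions characterize first-order stationarity (Thm. 4.5).
- Interfaces driven by a transverse fractional Brownian motion, in the sense of Hypothesis (H′), are almost surely rough (Thm. 5.3). The null set does not depend on the dynamics, the cost or the initial state.
- Under (H′), with bounded coefficients and a free endpoint, an adapted control that minimizes the expected cost satisfies the maximum principle with the backward stochastic form of (1.1) (Thm. 6.2).

A fixed smooth interface without noise is not rough, so these results complement those of [6] and do not contain them.

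Pathwise maximum principles are known for smooth coefficients [13, 16]. The closest results for irregular drifts concern Brownian noise, smooth costs and convex control sets, and they yield a variational inequality. In [20] the irregular part of the drift is not controlled. In [8] the state is scalar and the drift is $b_1(t,x)+b_2(x)b_3(t,u)$, with $b_2$ of bounded variation. Both papers use local time, and both allow a measurable term $b_1$ that we do not. Here the dimension and the Hurst index are arbitrary, the running cost may jump, the control enters the jumps freely, and the maximum condition is global.

Our tools belong to regularization by noise [10, 11, 17]. Uniform control of Brownian local times over a class of curves is due to Bass and Burdzy [4]. Pathwise uniqueness for the sign drift with Hurst index above $1/2$ is proved in [23], and occupation estimates under adapted drifts appear in [9]. We prove the versions of these facts that curved interfaces, corners and controls require.

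Section 2 sets up the problem, and Section 3 studies the integrals $I_n$. Section 4 contains the deterministic maximum principle. Section 5 verifies roughness, Section 6 treats adapted controls, and Section 7 gives two examples.

## 2. Definitions and regularization of the problem

### 2.1. Notations and main hypotheses

Fix $T>0$ and integers $d,r\ge1$. We write $|E|$ for the Lebesgue measure of $E$, and $\|\xi\|_{1,1}=|\xi(0)|+\int_0^T|\dot\xi|\,dt$. The set $\mathcal Y_M$ consists of the $M$-Lipschitz curves $y:[0,T]\to\mathbb R^d$ with $|y|\le M$. It is convex, and compact for the uniform norm. Points are identified with constant curves. Constants $C$ may change from line to line. We assume:

**(H1)** $U$ is a compact metric space. For $j\in\{0,1\}^r$, the maps $f_j:[0,T]\times\mathbb R^d\times U\to\mathbb R^d$ and $D_xf_j$ are continuous, and $|f_j|\le C(1+|x|)$.

**(H2)** For $1\le i\le r$, the function $\varphi_i(t,x)$ and its gradient $\nabla\varphi_i$ in $x$ are continuous.

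**(H3)** The function $g:\mathbb R^d\to\mathbb R$ is $C^1$, and $\mathcal T\subset\mathbb R^d$ is closed.

Let $G=\mathbb 1_{(0,\infty)}$. The region containing $(t,x)$ has index $j(t,x)=(G(\varphi_i(t,x)))_{i\le r}$. Along a curve $y$ we put
$$\rho_i^y(t)=\varphi_i(t,y(t)),\qquad j^y(t)=j(t,y(t)).$$
The jump at $(t,x)$ of a family of functions $(\psi_j)_j$ is $[\psi]_i=\psi_{j^+}-\psi_{j^-}$. Here $j^+$ and $j^-$ are obtained from $j(t,x)$ by setting its $i$-th entry to $1$ and to $0$.

### 2.2. The regional problem and the time of crisis

A *process* is a measurable control $u:[0,T]\to U$ together with an absolutely continuous solution of
$$\dot x(t)=f_{j^x(t)}(t,x(t),u(t))\quad\text{a.e.}\tag{2.1}$$
We study the problem
$$\text{minimize } g(x(T))\quad\text{over processes with } x(0)=x_0,\ x(T)\in\mathcal T.\tag{2.2}$$
By (H1), all trajectories starting in a given bounded set lie in one $\mathcal Y_M$. Running costs depending on the region are included by adding a state variable. In particular, (2.2) contains the time crisis problem
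$$\text{minimize}\int_0^T\mathbb 1_{K(t)^c}(x(t))\,dt,\qquad \dot x=f(t,x,u),\quad x(0)=x_0,\tag{2.3}$$
where $K(t)=\{x:\varphi_i(t,x)\le0\text{ for all }i\}$.

### 2.3. Rough interfaces

For $E\subset[0,T]$ and $i\ne k$, define
$$\begin{aligned}
F_i^y(E,a)&=|\{t\in E:\rho_i^y\le a\}|,\\
\Delta_i^y(E,a,\varepsilon)&=F_i^y(E,a+\varepsilon)-2F_i^y(E,a)+F_i^y(E,a-\varepsilon),\\
N_i^y(E,a,\varepsilon)&=|\{t\in E:|\rho_i^y-a|\le\varepsilon\}|,\\
N_{ik}^y(E,\varepsilon)&=|\{t\in E:|\rho_i^y|\le\varepsilon,\ |\rho_k^y|\le\varepsilon\}|.
\end{aligned}$$

**Definition 2.1.** The interfaces are *rough* if there are exponents
$$0<\theta<1<\kappa,\qquad\gamma>0,\qquad 0<\eta<\theta(1-\theta)\min(\gamma,1-1/\kappa)\tag{2.4}$$
and, for every $M$, constants $Z\ge1$ and $a_0\in(0,1]$ with the following property. For all *points* $|x|\le M$, all $|a|\le a_0$, $0<\varepsilon\le a_0$, all intervals $I\subset[0,T]$ with $|I|\le\varepsilon^\kappa$, and all indices,

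- **(R1)** the oscillation of $\varphi_i(\cdot,x)$ on $I$ is at most $Z\varepsilon^\theta$;
- **(R2)** $N_i^x(I,a,\varepsilon)\le Z\varepsilon^{\kappa+1-\theta-\eta}$;
- **(R3)** $|\Delta_i^x(I,a,\varepsilon)|$ and $N_{ik}^x(I,\varepsilon)$ are at most $Z\varepsilon^{\kappa+1-\theta+\gamma}$.

A function sweeping a range $\varepsilon^\theta$ evenly during a time $\varepsilon^\kappa$ spends about $\varepsilon^{\kappa+1-\theta}$ in each window of width $\varepsilon$. Condition (R2) allows slightly more. Condition (R3) says that adjacent windows receive nearly equal times, and that corners receive less. Only constant curves are tested.

### 2.4. Regularization scheme

As in [6], let $G_n$ be nondecreasing $C^1$ functions, equal to $0$ on $(-\infty,-\varepsilon_n]$ and to $1$ on $[\varepsilon_n,\infty)$, where $\varepsilon_n\to0$. Put $h_n=G_n'$. The indicator of region $j$ is approximated by
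$$\pi_j^n=\prod_{i:\,j_i=1}G_n(\varphi_i)\prod_{i:\,j_i=0}\big(1-G_n(\varphi_i)\big).$$

## 3. Properties of the integrals $I_n$

In Sections 3 and 4, (H1)–(H3) hold and the interfaces are rough. Fix $M$. We first pass from constant curves to all Lipschitz curves.

**Theorem 3.1.** *The limit*
$$L_i^y(t)=\lim_{n\to\infty}\int_0^th_n(\rho_i^y(s))\,ds=\lim_{\varepsilon\to0}\frac{N_i^y([0,t],0,\varepsilon)}{2\varepsilon}$$
*exists uniformly on $[0,T]\times\mathcal Y_M$. It is continuous in $(t,y)$, hence bounded by a constant $\Lambda$. The positive measure $dL_i^y$ is carried by $\{\rho_i^y=0\}$, and gives no mass to $\{\rho_k^y=0\}$ for $k\ne i$.*

*Proof.* For small $\varepsilon$, let $\mathcal P_\varepsilon$ divide $[0,T]$ into closed intervals of equal length between $\varepsilon^\kappa/2$ and $\varepsilon^\kappa$. For $I\in\mathcal P_\varepsilon$, put $y_I=y(\min I)$. There is $\varepsilon_0\le a_0/4$ such that, for $\varepsilon\le\varepsilon_0$,
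$$|\rho_i^y-\rho_i^{y_I}|\le C_0\varepsilon^\kappa\le\varepsilon\quad\text{on }I.\tag{3.1}$$

*Step 1: a bound with a small loss.* Let $S(\varepsilon)$ be the supremum of $N_i^y([0,T],a,\varepsilon)$ over $i$, $y\in\mathcal Y_M$ and $|a|\le a_0$. Let $\tilde S(\varepsilon)$ be the corresponding supremum of $N_{ik}^y([0,T],\varepsilon)$.

Call $I\in\mathcal P_\varepsilon$ *visited* if $|\rho_i^y-a|\le3\varepsilon$ somewhere on $I$. By (R1) and (3.1), we then have $|\rho_i^y-a|\le6Z\varepsilon^\theta$ on all of $I$. Therefore
$$\#\{\text{visited intervals}\}\le2\varepsilon^{-\kappa}S(6Z\varepsilon^\theta).\tag{3.2}$$
Moreover $N_i^y(I,a,\varepsilon)\le N_i^{y_I}(I,a,2\varepsilon)$, and the left side vanishes unless $I$ is visited. With (R2) this gives the first inequality below. The same argument for $\max(|\rho_i^y|,|\rho_k^y|)$ at level $0$, with (R3), gives the second:
$$S(\varepsilon)\le C\varepsilon^{1-\theta-\eta}S(6Z\varepsilon^\theta),\qquad\tilde S(\varepsilon)\le C\varepsilon^{1-\theta+\gamma}\tilde S(6Z\varepsilon^\theta).$$
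Thus a bound $S(\varepsilon)\le C\varepsilon^s$ for all $\varepsilon>0$ implies one with exponent $1-\theta-\eta+\theta s$. Starting from $s=0$, these exponents tend to $1-\eta/(1-\theta)$. For $\tilde S$ they tend to $1+\gamma/(1-\theta)$. Put $b=\eta/(\theta(1-\theta))$. After finitely many iterations,
$$S(\varepsilon)\le C\varepsilon^{1-b},\qquad\tilde S(\varepsilon)\le C\varepsilon^{1+\gamma}.\tag{3.3}$$

*Step 2: cancellation.* Let $\bar\varepsilon\le\varepsilon_0$, and let $E$ be an interval or a union of members of $\mathcal P_{\bar\varepsilon}$. For $\varepsilon\le\bar\varepsilon$, each $I\in\mathcal P_\varepsilon$ meets $E$ in at most two intervals.

Let $|a|\le a_0/2$. Replacing $y$ by $y_I$ on every $I$ changes $\Delta_i^y(E,a,\varepsilon)$ by at most $4S(C_0\varepsilon^\kappa)$. After this replacement, only visited intervals contribute. By (R3), (3.2) and (3.3),
$$|\Delta_i^y(E,a,\varepsilon)|\le C\varepsilon^{\kappa(1-b)}+C\varepsilon^{1+\gamma-\theta b}\le C\varepsilon^{1+\zeta},\tag{3.4}$$
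with some $\zeta\in(0,1)$, thanks to (2.4). The constant does not depend on $y$, $E$ or $\bar\varepsilon$.

*Step 3: differentiability.* We use the classical argument on second differences. Let $F=F_i^y(E,\cdot)$, and let $F_\varepsilon$ be its convolution with a fixed smooth even mollifier, rescaled to $[-\varepsilon,\varepsilon]$. The second derivative of the mollifier is even and has integral zero. Hence (3.4) gives
$$|F_\varepsilon-F|\le C\varepsilon^{1+\zeta},\qquad|F_\varepsilon''|\le C\varepsilon^{\zeta-1}\qquad\text{on }[-a_0/2,a_0/2].$$
For $|a|\le a_0/4$ and $|h|\le\varepsilon$, it follows that $|F(a+h)-F(a)-hF_\varepsilon'(a)|\le C\varepsilon^{1+\zeta}$. Taking $h=\varepsilon/2$ yields $|F_\varepsilon'(a)-F'_{\varepsilon/2}(a)|\le C\varepsilon^\zeta$. Summing over dyadic scales, we find that $F'(a)$ exists and
$$|F(a+h)-F(a)-hF'(a)|\le C|h|^{1+\zeta},\qquad|h|\le\bar\varepsilon.\tag{3.5}$$

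Now take $E=[0,t]$ and $\bar\varepsilon=\varepsilon_0$. By (3.3), $F_i^y([0,t],a)$ is continuous in $(t,a,y)$. By (3.5), so is its derivative $L_i^y(t,a)$ in $a$. For large $n$,
$$\int_0^th_n(\rho_i^y)\,ds=\int h_n(a)L_i^y(t,a)\,da.$$
This proves all the assertions except the last, with $L_i^y(t)=L_i^y(t,0)$.

*Step 4: corners.* Let $E$ be the union of the members of $\mathcal P_\varepsilon$ that contain a common zero of $\rho_i^y$ and $\rho_k^y$. Their number is at most $2\varepsilon^{-\kappa}\tilde S(6Z\varepsilon^\theta)\le C\varepsilon^{\theta(1+\gamma)-\kappa}$. Apply (3.5) with $h=\bar\varepsilon=\varepsilon$, and then (3.1) and (R2):
$$dL_i^y(E)=\partial_aF_i^y(E,0)\le\varepsilon^{-1}N_i^y(E,0,\varepsilon)+C\varepsilon^\zeta\le C\varepsilon^{\theta\gamma-\eta}+C\varepsilon^\zeta.$$
The right side tends to $0$ by (2.4). ∎

**Lemma 3.2.** *Let $y_n\to y$ in $\mathcal Y_M$, and let $\mu_n$ be either $dL_i^{y_n}$ or $h_n(\rho_i^{y_n})\,dt$. Put $O=\{t:\rho_k^y(t)\ne0\text{ for all }k\ne i\}$. Let $\chi_n$ be uniformly bounded Borel functions converging locally uniformly on $O$ to a function $\chi$ continuous on $O$. Then $\int_0^t\chi_n\,d\mu_n\to\int_0^t\chi\,dL_i^y$ uniformly in $t$.*

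*Proof.* By Theorem 3.1, $\mu_n([0,t])\to L_i^y(t)$ uniformly, and the compact set $[0,T]\setminus O$ is $dL_i^y$-null. Cover this set by finitely many relatively open intervals of small total $dL_i^y$-measure. Their $\mu_n$-measure is then small for large $n$. On the remaining compact set, $\chi_n\to\chi$ uniformly, and $\chi$ is a uniform limit of step functions. ∎

For $y,y'\in\mathcal Y_M$, put
$$\xi=y'-y,\qquad y^\vartheta=y+\vartheta\xi,\qquad\bar L=\sum_i\int_0^1L_i^{y^\vartheta}\,d\vartheta,\qquad L^y=\sum_iL_i^y.$$
Both $\bar L$ and $L^y$ are bounded by $r\Lambda$. From here to Lemma 4.3, the constants $C$ depend only on $T$, $r$ and bounds for $f_j$, $D_xf_j$, $\nabla\varphi_i$ on $\{|x|\le M\}$. This will matter in Section 6.

**Proposition 3.3.** (i) *For every $t$, one has $|\{s\le t:j^{y'}(s)\ne j^y(s)\}|\le C\int_0^t|\xi|\,d\bar L$.*

(ii) *Let $\psi_j:[0,T]\to\mathbb R$ be continuous, and put $\Gamma^y(t)=\sum_i\int_0^t([\psi]_i\nabla\varphi_i)(s,y(s))\,dL_i^y$. Then*
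$$\int_0^T(\psi_{j^{y'}}-\psi_{j^y})\,dt=\int_0^T\xi\cdot d\Gamma^y+R,$$
*where $R=o(\|\xi\|_{1,1})$ as $y'\to y$, and $|R|\le C\|\psi\|_\infty(\bar L(T)+L^y(T))\|\xi\|_\infty$.*

*Proof.* Along any curve of $\mathcal Y_M$, the set $\{\rho_i=0\}$ is Lebesgue null by (3.3). So $G_n(\rho_i)\to G(\rho_i)$ a.e. We have
$$|G_n(\rho_i^{y'})-G_n(\rho_i^y)|\le C|\xi|\int_0^1h_n(\rho_i^{y^\vartheta})\,d\vartheta.$$
Integrating, letting $n\to\infty$ and summing over $i$ proves (i).

The gradient in $x$ of $\sum_j\pi_j^n\psi_j$ is $\sum_i\chi_i^n\,h_n(\varphi_i)\nabla\varphi_i$. Here $|\chi_i^n|\le2\|\psi\|_\infty$, and $\chi_i^n=[\psi]_i$ wherever $|\varphi_k|>\varepsilon_n$ for all $k\ne i$. Integrate along the segment from $y(t)$ to $y'(t)$, and then in $t$. Lemma 3.2 and dominated convergence in $\vartheta$ give
$$\int_0^T(\psi_{j^{y'}}-\psi_{j^y})\,dt=\int_0^1\!\!\int_0^T\xi\cdot d\Gamma^{y^\vartheta}\,d\vartheta.$$
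The explicit bound on $R$ follows. An integration by parts also gives
$$|R|\le2\|\xi\|_{1,1}\sup_\vartheta\|\Gamma^{y^\vartheta}-\Gamma^y\|_\infty,$$
and $y\mapsto\Gamma^y$ is continuous by Lemma 3.2. ∎

As is customary in regional control [3], we shall also use one control per region. A *regional control* is a family $\mathbf u=(u_j)_j$ of controls, and its state equation is (2.1) with $u(t)=u_{j^x(t)}(t)$. Ordinary controls are the families whose components coincide.

**Proposition 3.4.** *Each regional control and initial state generate exactly one trajectory. If $y,y'\in\mathcal Y_M$ are generated by $\mathbf u,\mathbf u'$, then*
$$\|\xi\|_{1,1}+|\{j^y\ne j^{y'}\}|\le Ce^{C\bar L(T)}\big(|\xi(0)|+|\{\mathbf u\ne\mathbf u'\}|\big).\tag{3.6}$$

*Proof.* We have $|\dot\xi|\le C(|\xi|+\mathbb 1_{\{j^y\ne j^{y'}\}}+\mathbb 1_{\{\mathbf u\ne\mathbf u'\}})$. Proposition 3.3(i) and Gronwall's lemma for the nonatomic measure $dt+d\bar L$ give (3.6), and hence uniqueness.

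The solutions $x_n$ of $\dot x=\sum_j\pi_j^n(t,x)f_j(t,x,u_j(t))$ lie in one $\mathcal Y_M$. If a subsequence tends to $x$, then no $\rho_i^x(t)$ vanishes for a.e. $t$. For such $t$, $\pi_j^n(t,x_n(t))$ tends to the indicator of $\{j^x(t)=j\}$. So $x$ is a trajectory, and by uniqueness the whole sequence converges. ∎

**Remark 3.5.** If all the sets $f_j(t,x,U)$ are convex and (2.2) is feasible, then a minimizer exists. Indeed, a uniform limit of trajectories avoids the interfaces on an open set of full measure. There the usual closure theorem and Filippov's selection lemma apply ([24], Chap. 2).

## 4. Optimality conditions

Put $H_j(t,x,p)=\max_{v\in U}p\cdot f_j(t,x,v)$. Given a process $(x,u)$ and a continuous $p:[0,T]\to\mathbb R^d$, define
$$A^p(t)=\int_0^tD_xf_{j^x}(s,x,u)^\top p\,ds+\sum_i\int_0^t[H]_i(s,x,p)\,\nabla\varphi_i(s,x)\,dL_i^x(s).$$

**Definition 4.1.** A *covector* along $(x,u)$ is a continuous solution of
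$$p(t)=p(T)+A^p(T)-A^p(t).\tag{4.1}$$
The triple $(x,p,u)$ is an *extremal* if in addition
$$p(t)\cdot f_{j^x(t)}(t,x(t),u(t))=H_{j^x(t)}(t,x(t),p(t))\quad\text{a.e.}\tag{4.2}$$

The integrands in $A^p$ are Lipschitz in $p$ and vanish at $p=0$, and $t+L^x(t)$ is continuous. By Picard iteration, each terminal value therefore determines exactly one covector. By Gronwall's lemma, $C^{-1}|p(T)|\le|p(t)|\le C|p(T)|$, uniformly for $x\in\mathcal Y_M$.

For the next two lemmas, fix a process $(x,u)$ and any continuous $p$. Put
$$\delta_j(t,v)=H_j(t,x(t),p(t))-p(t)\cdot f_j(t,x(t),v)\ge0,\qquad\delta(t)=\delta_{j^x(t)}(t,u(t)).$$
Thus (4.2) means that $\delta=0$ a.e. For a second process $(x',u')$, with $x,x'\in\mathcal Y_M$, put
$$\xi=x'-x,\qquad E=\{(j^x,u)\ne(j^{x'},u')\},\qquad\mathsf e=|\xi(0)|+|E|.$$

**Lemma 4.2.** *We have $\|\xi\|_{1,1}\le C\mathsf e$ and*
$$\int_0^Tp\cdot\dot\xi\,dt-\int_0^T\xi\cdot dA^p=\int_0^T\big(\delta(t)-\delta_{j^{x'}}(t,u')\big)\,dt+R,\tag{4.3}$$
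*where $R=o(\mathsf e)$ as $\mathsf e\to0$, and $|R|\le C\|p\|_\infty(1+\bar L(T)+L^x(T))\,\mathsf e$. If $p$ is a covector, the left side equals $p(T)\cdot\xi(T)-p(0)\cdot\xi(0)$.*

*Proof.* The first bound follows from $|\dot\xi|\le C|\xi|+C\mathbb 1_E$. Writing $j=j^x(t)$ and $j'=j^{x'}(t)$, we have
$$p\cdot\dot\xi=p\cdot\big(f_{j'}(t,x',u')-f_{j'}(t,x,u')\big)+(H_{j'}-H_j)(t,x,p)+\delta(t)-\delta_{j'}(t,u').$$
The first term differs from $p\cdot D_xf_j(t,x,u)\xi$ by at most $C|p||\xi|$ everywhere. Outside $E$ the difference is $o(\|\xi\|_\infty)$, uniformly in $t$. So its integral is $o(\mathsf e)$. For the second term, apply Proposition 3.3(ii) to the continuous functions $\psi_j(t)=H_j(t,x(t),p(t))$. The last assertion is an integration by parts. ∎

A needle variation displaces all later contacts with the interfaces. The next lemma re-optimizes the control at every time at which the perturbed path lies in a different region.

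**Lemma 4.3.** *Let $I\subset[0,T]$ be an interval, possibly empty, and let $|h|\le1$. There is a process $(x',u')$ with $x'(0)=x(0)+h$ such that*
$$\mathsf e\le Ce^{C\bar L(T)}(|h|+|I|),\qquad\int_0^T\big(\delta(t)-\delta_{j^{x'}}(t,u')\big)\,dt\ge\int_I\delta\,dt.$$

*Proof.* Choose measurable $\hat u_j$ with $\delta_j(t,\hat u_j(t))=0$. Put $u_j=u$ on $\{j^x=j\}$ and $u_j=\hat u_j$ elsewhere. This regional control generates $x$.

Put $u_j'=\hat u_j$ on $I$ and $u_j'=u_j$ elsewhere. Let $x'$ be the trajectory generated by $(u_j')_j$ from $x(0)+h$, and let $u'(t)=u'_{j^{x'}(t)}(t)$. On $I\cup\{j^x\ne j^{x'}\}$ we have $\delta_{j^{x'}}(t,u')=0$. Outside this set, $(j^{x'},u')=(j^x,u)$. Both claims follow, the first one by (3.6). ∎

We come to the main result. The limiting normal cone $N_{\mathcal T}(z)$ consists of the limits of proximal normals to $\mathcal T$ at points tending to $z$.

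**Theorem 4.4.** *Assume (H1)–(H3) and that the interfaces are rough. Let $(x^*,u^*)$ be any minimizer of (2.2). Then there are $\lambda\ge0$ and a covector $p$, not both zero, such that $(x^*,p,u^*)$ is an extremal and*
$$-p(T)\in\lambda\nabla g(x^*(T))+N_{\mathcal T}(x^*(T)).$$
*If $\mathcal T=\mathbb R^d$, one can take $\lambda=1$, and $p$ is then unique.*

*Proof.* The controls form a complete metric space for $\mathbf d(u,v)=|\{u\ne v\}|$. By (3.6), the trajectory $x_u$ issued from $x_0$ is a Lipschitz function of $u$. Put
$$\Psi_n(z)=\Big(\big[(g(z)-g(x^*(T))+n^{-2})^+\big]^2+\operatorname{dist}(z,\mathcal T)^2\Big)^{1/2}.$$
By optimality, $\Psi_n(x_u(T))>0$ for all $u$, while $\Psi_n(x^*(T))=n^{-2}$. Ekeland's principle [15] gives a process $(x_n,u_n)$ with $\mathbf d(u_n,u^*)\le1/n$ and
$$\Psi_n(x_v(T))\ge\Psi_n(x_n(T))-\mathbf d(v,u_n)/n\quad\text{for all }v.\tag{4.4}$$

Let $c_n$ be a point of $\mathcal T$ nearest to $x_n(T)$. Replacing $\operatorname{dist}(z,\mathcal T)$ by $|z-c_n|$ gives a majorant of $\Psi_n$ that touches it at $x_n(T)$. This majorant is differentiable there, with gradient $\lambda_n\nabla g(x_n(T))+\nu_n$. Here $\lambda_n\ge0$, $\lambda_n^2+|\nu_n|^2=1$, and $\nu_n$ is a proximal normal at $c_n$. Let $p_n$ be the covector along $(x_n,u_n)$ with
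$$p_n(T)=-\lambda_n\nabla g(x_n(T))-\nu_n,$$
and let $\delta^n$ be the associated function $\delta$.

Fix $n$, and apply Lemma 4.3 with $h=0$ and $I=[\tau,\tau+\varepsilon]$. Then $\mathbf d(u',u_n)\le\mathsf e\le C\varepsilon$, where $C$ is independent of $n$ because $\bar L\le r\Lambda$. By (4.3) and (4.4),
$$\int_\tau^{\tau+\varepsilon}\delta^n\,dt\le p_n(T)\cdot\xi(T)+o(\varepsilon)\le C\varepsilon/n+o(\varepsilon).$$
Hence $\delta^n\le C/n$ a.e.

Now let $n\to\infty$. By (3.6), $x_n\to x^*$ uniformly, and $(j^{x_n},u_n)=(j^{x^*},u^*)$ outside a set whose measure tends to $0$. The $p_n$ are uniformly bounded. They are equicontinuous by (4.1) and the uniform continuity of $(t,y)\mapsto L^y(t)$. Along a subsequence, $p_n\to p$ uniformly and $(\lambda_n,\nu_n)\to(\lambda,\nu)$, with $\nu\in N_{\mathcal T}(x^*(T))$.

The Lebesgue integrals in (4.1) converge. The integrals against local time converge by Lemma 3.2, applied to $\chi_n=[H]_i(t,x_n,p_n)\nabla\varphi_i(t,x_n)$. So $p$ is a covector along $(x^*,u^*)$, and the bound $\delta^n\le C/n$ yields (4.2). If $\lambda=0$, then $|p(T)|=|\nu|=1$. If $\mathcal T=\mathbb R^d$, then $\nu=0$ and $\lambda=1$. ∎

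For a free endpoint, these conditions contain all the first-order information.

**Theorem 4.5.** *Under the same hypotheses, let $\mathcal T=\mathbb R^d$. Let $(x,u)$ be a process issued from $x_0$, and let $p$ be its covector with $p(T)=-\nabla g(x(T))$.*

(i) *Condition (4.2) holds if and only if $g(x_v(T))\ge g(x(T))-o(\mathbf d(u,v))$ as $\mathbf d(u,v)\to0$.*

(ii) *The value $V$ of (2.2) is a locally Lipschitz function of $x_0$. If $u$ is optimal, then*
$$V(x_0+h)\le V(x_0)-p(0)\cdot h+o(|h|).$$

*Proof.* By Lemma 4.2,
$$g(x'(T))-g(x(T))=-p(0)\cdot\xi(0)+\int_0^T\big(\delta_{j^{x'}}(t,u')-\delta(t)\big)\,dt+o(\mathsf e).$$
If $\delta=0$, the integral is nonnegative, and $\mathsf e\le C\mathbf d(u,u')$ when $\xi(0)=0$, by (3.6). Conversely, the inequality in (i) and Lemma 4.3 give $\int_\tau^{\tau+\varepsilon}\delta\,dt\le o(\varepsilon)$ for every $\tau$. So $\delta=0$ a.e.

In (ii), the Lipschitz property follows from (3.6), and the inequality from Lemma 4.3 with $I=\emptyset$. ∎

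We now return to the scheme of [6]. For $r=1$, it replaces the integrand of (2.3) by $G_n(\varphi(t,x))$. The adjoint vector of a regularized minimizer $(x_n,u_n)$ solves
$$\dot p_n=-D_xf(t,x_n,u_n)^\top p_n+h_n(\rho^{x_n})\nabla\varphi(t,x_n),\qquad p_n(T)=0.$$

**Corollary 4.6.** *With rough interfaces, every minimizer of the time crisis problem (2.3) maximizes $p\cdot f$ over $U$ a.e., where*
$$dp=-D_xf^\top p\,dt+\sum_i\mathbb 1_{K(t)}(x^*)\,\nabla\varphi_i\,dL_i^{x^*},\qquad p(T)=0.\tag{4.5}$$
*If $r=1$, then $I_n=\int_0^Th_n(\rho^{x_n})\,dt$ and $\|p_n\|_\infty$ are bounded for every choice of mollifiers. Suppose in addition that the sets $\{(f,-D_xf^\top p)(t,x,v):v\in U\}$ are convex. Then a subsequence of $(x_n,p_n)$ converges uniformly on $[0,T]$ to an optimal trajectory $x^*$ and an associated solution of (4.5), and $I_n\to L^{x^*}(T)$ along it.*

*Proof.* Add the cost as a state variable. Its covector component is $-1$, so $[H]_i=-\mathbb 1_{K(t)}$ on $\{\varphi_i=0\}$. Theorem 4.4 gives (4.5).

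Theorem 3.1 bounds $I_n$. With Gronwall's lemma, it also shows that the $p_n$ are bounded and equicontinuous. Extract a uniform limit $(x^*,p)$. By Lemma 3.2,
$$\int_0^th_n(\rho^{x_n})\nabla\varphi\,ds\to\int_0^t\nabla\varphi\,dL^{x^*}\quad\text{uniformly}.$$
Apply the closure theorem and Filippov's lemma to $x_n$ and $p_n-\int_0^th_n(\rho^{x_n})\nabla\varphi\,ds$. They give a control that generates $x^*$ and satisfies (4.5). The true and regularized costs differ by at most $C\varepsilon_n$ on $\mathcal Y_M$, and the true cost is continuous there by Proposition 3.3(i). So $x^*$ is optimal. ∎

## 5. A sufficient condition for roughness

Let $B$ be an $m$-dimensional fractional Brownian motion with Hurst index $\alpha\in(0,1)$, and let $\varphi_i(t,x)=\Phi_i(x,B(t))$. The transverse condition on the optimal velocity is replaced by one on the noise.

**(H′)** The functions $\Phi_i(x,z)$ are $C^3$. For every $M$, their derivatives of orders 1 to 3 are bounded on $\{|x|\le M\}\times\mathbb R^m$. On this set, for some $c>0$ and all $i\neq k$,
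$$|\Phi_i|\le c\ \Rightarrow\ |\nabla_z\Phi_i|\ge c,\qquad|\Phi_i|,|\Phi_k|\le c\ \Rightarrow\ |\nabla_z\Phi_i\wedge\nabla_z\Phi_k|\ge c.$$

For $r=1$ only the first implication is required. Hypothesis (H′) covers noisy thresholds $\Phi_i=\phi_i(x)-\sigma z_i$, with $\phi_i\in C^3$ and any $\sigma>0$. It also covers the equation
$$dX=b_j(t,X,u)\,dt+\Sigma\,dB,$$
where the region $j$ is given by the signs of fixed $C^3$ functions $\phi_i(X)$. Indeed, put $x=X-\Sigma B$ and $\Phi_i=\phi_i(x+\Sigma z)$. If each $\phi_i$ is affine or has a compact zero set, it suffices that the vectors $\Sigma^\top\nabla\phi_i$ be nonzero on $\{\phi_i=0\}$ and pairwise independent at common zeros. In the compact case, one first modifies $\phi_i$ to equal $\pm1$ far from its zero set.

### 5.1. Gaussian estimates

Let $(\mathcal F_t)$ be the augmented filtration of $B$. We use two classical facts.

First, $(\mathcal F_t)$ is generated by a Brownian motion $W$, and $B(t)=\int_0^t\mathcal K(t,s)\,dW(s)$ for a deterministic kernel ([21], Sect. 5.1). Hence $B(t)-\mathbb E[B(t)|\mathcal F_s]$ is independent of $\mathcal F_s$, and is Gaussian with covariance $\sigma_{s,t}^2\mathrm{Id}$. By [22], Lemma 7.1,
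$$c_\alpha(t-s)^\alpha\le\sigma_{s,t}\le(t-s)^\alpha.\tag{5.1}$$

Second, let $Y$ be continuous, adapted and nondecreasing, with $\mathbb E[Y_t-Y_v|\mathcal F_v]\le b$ for all $v\in[s,t]$. The energy inequality ([12], Chap. VI) states that
$$\mathbb E[(Y_t-Y_s)^q|\mathcal F_s]\le q!\,b^q,\qquad q\in\mathbb N.\tag{5.2}$$

**Lemma 5.1.** *Assume (H′). Let $|x|\le M$, $z\in\mathbb R^m$ and $0<\sigma\le T^\alpha$. Let $\mathcal N$ be a standard Gaussian vector, and put $X_i=\Phi_i(x,z+\sigma\mathcal N)$.*

(i) *Let $l\in\{1,2\}$, and let $\Psi\in W^{l,\infty}(\mathbb R)$ have derivative supported in $[-c/2,c/2]$. Let $\omega$ be $1$ or a component of $\nabla_x\Phi_i(x,\cdot)$. Then*
$$\big|\mathbb E[\Psi^{(l)}(X_i)\,\omega(z+\sigma\mathcal N)]\big|\le C\sigma^{-l}\,\mathbb E\big[|\Psi(X_i)|(1+|\mathcal N|^2)\big].$$

(ii) *For $|a|,\varepsilon\le c/4$, we have $\mathbb P(|X_i-a|\le\varepsilon)\le C\varepsilon/\sigma$. Moreover, for $k\ne i$, both*
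$$\big|\mathbb P(a<X_i\le a+\varepsilon)-\mathbb P(a-\varepsilon<X_i\le a)\big|\quad\text{and}\quad\mathbb P(|X_i|\le\varepsilon,|X_k|\le\varepsilon)$$
*are at most $C\varepsilon^2/\sigma^2$.*

*Proof.* Take a smooth $\chi$, equal to $1$ on $[-c/2,c/2]$ and supported in $(-c,c)$. The vector field $\mathcal V=\chi(\Phi_i)\nabla_z\Phi_i/|\nabla_z\Phi_i|^2$ is bounded in $C^2$, and $\mathcal V\cdot\nabla_z(\Psi\circ\Phi_i)=\Psi'\circ\Phi_i$. Integrate by parts $l$ times along $\mathcal V$. The derivatives of order at most $l$ of the Gaussian density are bounded by $C\sigma^{-l}(1+|\mathcal N|^2)$ times that density. This proves (i).

The first two bounds in (ii) follow by taking $\Psi'=\mathbb 1_{[a-\varepsilon,a+\varepsilon]}$ with $l=1$, and $\Psi'=-(\varepsilon-|\cdot-a|)^+$ with $l=2$.

For the last bound, tile $\mathbb R^m$ by cubes of side $c'\sigma$, with $c'$ small. Suppose that a cube meets $\{|\Phi_i|,|\Phi_k|\le\varepsilon\}$ at $z_0$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the two gradients at $z_0$. By (H′), the map $(\Phi_i,\Phi_k,\Pi)$ is bi-Lipschitz on the cube, with uniform constants. So the set has volume at most $C\varepsilon^2\sigma^{m-2}$ in the cube. The maxima of the Gaussian density over the cubes sum to at most $C\sigma^{-m}$, which concludes the proof. ∎

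**Lemma 5.2.** *Let $\chi$ be bounded and progressively measurable on $[s,t]$. Suppose that, for all $v\in[s,t]$,*
$$\mathbb E\Big[\int_v^t|\chi|\,\Big|\,\mathcal F_v\Big]\le b_1,\qquad\Big|\mathbb E\Big[\int_v^t\chi\,\Big|\,\mathcal F_v\Big]\Big|\le b_2\le b_1.$$
*Then $\|\int_s^t\chi\|_{L^q}\le C_q\sqrt{b_1b_2}$ for every even $q\ge2$.*

*Proof.* Put $Y_v=\int_s^v\chi$. Then
$$Y_t^q=q(q-1)\int_s^tY_v^{q-2}(Y_t-Y_v)\chi(v)\,dv.$$
Condition the integrand on $\mathcal F_v$, and use Hölder's inequality and (5.2). This gives $\mathbb EY_t^q\le C_qb_1b_2\|\sup_v|Y_v|\|_{L^q}^{q-2}$. Since $|Y_v|\le|\mathbb E[Y_t|\mathcal F_v]|+b_2$, Doob's inequality bounds the last norm by $2\|Y_t\|_{L^q}+b_2$. So either $\|Y_t\|_{L^q}\le b_2$, or $\|Y_t\|_{L^q}^2\le C_qb_1b_2$. ∎

### 5.2. Almost sure roughness

**Theorem 5.3.** *Under (H′), for every $\alpha\in(0,1)$, the interfaces are almost surely rough. Hence, on a single event of probability one, the results of Section 4 hold for all data satisfying (H1) and (H3), and all initial states.*

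*Proof.* It is enough to treat each integer $M$. Put
$$a_0=\min(1,c/8),\qquad\kappa=\frac2{1+\alpha}\in(1,1/\alpha),\qquad\gamma_0=\tfrac12(1-\alpha)(1-\kappa\alpha).$$
Fix $x,a,\varepsilon,I$ as in Definition 2.1. Each of $N_i^x$, $\Delta_i^x$ and $N_{ik}^x$ is the integral over $I$ of an indicator or a difference of indicators, denoted by $\chi$. By Lemma 5.1 and (5.1), for $v<t$,
$$\mathbb E[|\chi(t)|\,|\,\mathcal F_v]\le C\varepsilon(t-v)^{-\alpha}.$$
For $\Delta_i^x$ and $N_{ik}^x$, the quantity $|\mathbb E[\chi(t)|\mathcal F_v]|$ is also at most $C(\varepsilon(t-v)^{-\alpha})^2$. It is therefore at most $C(\varepsilon(t-v)^{-\alpha})^{2-\alpha}$, which is integrable because $\alpha(2-\alpha)<1$. Lemma 5.2 applies with $b_1=C\varepsilon^{\kappa+1-\kappa\alpha}$, and with $b_2=b_1$ or $b_2=b_1\varepsilon^{2\gamma_0}$. It gives
$$\|N_i^x\|_{L^q}\le C_q\varepsilon^{\kappa+1-\kappa\alpha},\qquad\|\Delta_i^x\|_{L^q}+\|N_{ik}^x\|_{L^q}\le C_q\varepsilon^{\kappa+1-\kappa\alpha+\gamma_0}.\tag{5.3}$$
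In the same way, $\|N_i^x([0,T],a',\varrho)\|_{L^q}\le C_q\varrho$ for $|a'|,\varrho\le c/4$.

We now make these bounds uniform. For large $l$, consider the admissible parameters $(x,a,\varepsilon,\inf I,\sup I)$ with $2^{-l-1}<\varepsilon\le2^{-l}$. Choose among them a net of mesh $\varrho=2^{-l(\kappa+2)}$ with at most $2^{Cl}$ points.

Passing to a nearest net point changes $I$ by a set of measure at most $2\varrho$. It changes $\chi(t)$ only if $\rho_i^x(t)$ or $\rho_k^x(t)$ is within $C\varrho$ of one of the levels $a$, $a\pm\varepsilon$, $\pm\varepsilon$, all taken at the net point. So the error is bounded by a random variable that depends only on the net point and has $L^q$ norm at most $C_q\varrho$.

Taking a maximum over the net costs a factor $2^{Cl/q}$ in $L^q$. Given $\iota>0$, choose $q$ with $C/q<\iota$ and sum over $l$. Almost surely, the three quantities then obey the bounds in (5.3) multiplied by $Z\varepsilon^{-\iota}$, for all parameters and some finite random $Z$. The finitely many remaining values of $l$ are absorbed in $Z$.

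Finally, $B$ is almost surely $\beta$-Hölder for each $\beta<\alpha$, which gives (R1) with $\theta=\kappa\beta$. Take $\iota=\kappa(\alpha-\beta)$. Then (R2) and (R3) hold with $\eta=2\iota$ and $\gamma=\gamma_0-2\iota$. Condition (2.4) holds when $\beta$ is close to $\alpha$. ∎

**Remark 5.4.** The proof is unchanged if $B$ is replaced by $w_0+\sigma B$, where $\sigma>0$ and $w_0$ is deterministic and $\beta$-Hölder. Given $\beta<1$, condition (2.4) holds for $\alpha$ slightly above $\beta$. Thus the driving signals that produce rough interfaces are dense in every Hölder space of exponent $\beta\in(0,1)$, in the spirit of [17]. This fails for Lipschitz signals $w$: if $\varphi=x-w(t)$, the curve $y=w$ stays on the interface.

## 6. Optimality conditions for adapted controls

So far the controller knew the whole path of $B$. In this section, controls are progressively measurable for $(\mathcal F_t)$. We keep (H′), take $f_j(t,x,u)=b_j(t,x,B(t),u)$, and
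$$\text{minimize }\ \mathbb E\,g(x(T),B(T)),\qquad x(0)=x_0,\tag{6.1}$$
under the following hypothesis.

**(H″)** $U$ is a compact metric space. The maps $b_j$, $D_xb_j$ and $\nabla_xg$ are continuous and bounded, $g$ is continuous, and $g(x_0,B(T))$ is integrable.

All trajectories lie in $\mathcal Y_M$ for a deterministic $M$. They are adapted, also for regional controls, since they are limits of the regularized solutions in Proposition 3.4. The local times of adapted curves are adapted too. In order to take expectations in (3.6), we need exponential moments.

**Lemma 6.1.** *There are $C,\tau_0>0$ such that every adapted $y$ with paths in $\mathcal Y_M$ satisfies*
$$\mathbb E[L_i^y(t)-L_i^y(s)\,|\,\mathcal F_s]\le C(t-s)^{1-\alpha},\qquad0<t-s\le\tau_0.\tag{6.2}$$
*For each $\lambda>0$, $\mathbb E\exp(\lambda L_i^y(T))$ is bounded uniformly over such $y$.*

*Proof.* We omit the index $i$. Fix $s<t$ and an event of $\mathcal F_s$ of positive probability. Write $\mathbb P_0,\mathbb E_0$ for conditioning on this event, and put $D(\varepsilon)=\mathbb P_0(|\rho^y(t)|\le\varepsilon)$. We claim that
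$$D(\varepsilon)\le C\varepsilon(t-s)^{-\alpha}.\tag{6.3}$$
Fix $\varepsilon_*>0$, and let $\Theta=\sup_{\varepsilon\ge\varepsilon_*}D(\varepsilon)/\varepsilon$, which is finite. For $v\in[s,t)$, put $z_v=\mathbb E[B(t)|\mathcal F_v]$ and $\sigma_v=\sigma_{v,t}$. We have
$$|\rho^y(t)-\Phi(y(v),z_v)|\le C(t-v)+C|B(t)-z_v|.$$
Given $\mathcal F_v$, the right side is at most $C\sigma_v$ with probability at least $1/2$. Hence
$$\mathbb P_0(|\Phi(y(v),z_v)|\le\mu)\le2D(C\mu)\le C\Theta\mu\qquad\text{for }\mu\ge\max(\sigma_v,\varepsilon_*).\tag{6.4}$$

Let $\varepsilon_*\le\varepsilon\le c/4$. Take a smooth $\psi$ with $\mathbb 1_{[-\varepsilon,\varepsilon]}\le\psi\le\mathbb 1_{[-2\varepsilon,2\varepsilon]}$, and put $Q_v(x,z)=\mathbb E\,\psi(\Phi(x,z+\sigma_v\mathcal N))$. This function solves the backward heat equation of the Gaussian martingale $(z_v)$. Itô's formula and Lemma 5.1(ii) give
$$D(\varepsilon)\le\mathbb E_0\psi(\rho^y(t))\le C\varepsilon/\sigma_s+M\int_s^t\mathbb E_0|\nabla_xQ_v(y(v),z_v)|\,dv.$$

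We estimate $\nabla_xQ_v(x,z)$ by Lemma 5.1(i). If $\sigma_v\le\varepsilon$, take $l=1$ and $\Psi=\psi$. Otherwise take $l=2$, and let $\Psi$ be the primitive of $\psi$ that vanishes at $\Phi(x,z)$, so that $|\Psi|\le4\varepsilon$. Put $\mu=\max(\varepsilon,\sigma_v)$. In both cases, $\Psi(X)\ne0$ forces $|\Phi(x,z)|\le C\mu(1+|\mathcal N|)$. Therefore
$$|\nabla_xQ_v(x,z)|\le\frac{C\varepsilon}{\sigma_v\mu}\,\mathbb E\big[(1+|\mathcal N|^2)\,\mathbb 1_{\{|\Phi(x,z)|\le C\mu(1+|\mathcal N|)\}}\big].$$
By (6.4), $\mathbb E_0|\nabla_xQ_v(y(v),z_v)|\le C\Theta\varepsilon/\sigma_v$. Since $D(\varepsilon)/\varepsilon\le4/c$ for $\varepsilon>c/4$, we obtain
$$\Theta\le C(t-s)^{-\alpha}+C(t-s)^{1-\alpha}\Theta.$$
For small $\tau_0$ the last term is absorbed. Letting $\varepsilon_*\to0$ proves (6.3).

Integration in time and Fatou's lemma now give (6.2). By (5.2), $\mathbb E[e^{\lambda(L^y(t)-L^y(s))}|\mathcal F_s]\le2$ whenever $t-s$ is smaller than a constant depending on $\lambda$. Iterating over finitely many intervals proves the last assertion. ∎

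**Theorem 6.2.** *Assume (H′) and (H″), with any $\alpha\in(0,1)$. Along every adapted process $(x,u)$ issued from $x_0$, the equation*
$$p(t)=\mathbb E\big[-\nabla_xg(x(T),B(T))+A^p(T)-A^p(t)\,\big|\,\mathcal F_t\big]\tag{6.5}$$
*has a unique bounded, continuous, adapted solution. If $u$ is optimal for (6.1), then the maximum condition (4.2) holds $dt\otimes d\mathbb P$-almost everywhere.*

*Proof.* Martingales of $(\mathcal F_t)$ have continuous versions. So by (6.2), the right side of (6.5) maps bounded continuous adapted processes to processes of the same kind. On an interval of length $\tau\le\tau_0$, with a given bounded terminal value, its Lipschitz constant for the supremum norm is at most $C(\tau+\tau^{1-\alpha})$. Existence and uniqueness follow by contraction on finitely many successive intervals.

Let $u$ be optimal. Perform the construction of Lemma 4.3 with $h=0$ and $I=[\tau,\tau+\varepsilon]$. Choose each $\hat u_j$ as a Borel function of $(t,x(t),B(t),p(t))$. The resulting process $(x',u')$ is then adapted.

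The process $P=p+A^p$ is a martingale, and $\dot\xi$ is bounded and adapted. Hence $\mathbb E[P(T)\cdot\xi(T)]=\mathbb E\int_0^TP\cdot\dot\xi\,dt$. Subtracting the product rule for $A^p\cdot\xi$, and using Lemmas 4.2 and 4.3, we get
$$\mathbb E[p(T)\cdot\xi(T)]=\mathbb E\Big[\int_0^Tp\cdot\dot\xi\,dt-\int_0^T\xi\cdot dA^p\Big]\ge\int_\tau^{\tau+\varepsilon}\mathbb E\,\delta(t)\,dt+\mathbb ER.$$
On the other hand, optimality gives $\mathbb E[p(T)\cdot\xi(T)]\le\mathbb ER'$, where $R'$ is the first-order Taylor remainder of $g$ in $x$.

For almost every path, $\bar L\le r\Lambda$. So $\mathsf e=O(\varepsilon)$, and $(|R|+|R'|)/\varepsilon\to0$ almost surely. Moreover,
$$(|R|+|R'|)/\varepsilon\le C\big(1+\bar L(T)+L^x(T)\big)e^{C\bar L(T)},$$
with a deterministic $C$. The curves $x+\vartheta\xi$ are adapted. By Lemma 6.1 and Jensen's inequality, the right side is therefore bounded in $L^2$, uniformly in $\varepsilon$. Thus $\mathbb E(|R|+|R'|)=o(\varepsilon)$.

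It follows that $\int_\tau^{\tau+\varepsilon}\mathbb E\,\delta\,dt=o(\varepsilon)$ for every $\tau<T$. Since $\delta\ge0$, we conclude that $\delta=0$ almost everywhere. ∎

## 7. Examples

In both examples $d=r=m=1$ and $\varphi(t,x)=x-\sigma B(t)$.

**Example 7.1 (a two-sided tangency).** Consider (2.3) with
$$T=2,\qquad\dot x=3(t-1)^2+u,\qquad u\in[0,1],\qquad x(0)=-1.$$
Every trajectory lies above $x^*(t)=(t-1)^3$. So $x^*$ is optimal for every $\sigma\ge0$, and also for every regularized problem. For $\sigma=0$ the crossing is tangential on both sides, and
$$I_n=\tfrac13\int h_n(a)\,|a|^{-2/3}\,da\to\infty$$
for every choice of mollifiers, in agreement with [6], Corollary 5.6.

For any $\sigma>0$, almost surely $I_n\to L^{x^*}(2)<\infty$, and the covector is $p(t)=L^{x^*}(t)-L^{x^*}(2)$. The $I_n$ are bounded in $L^2$ by (5.1) and (5.2), so their expectations converge. This gives
$$\mathbb E|p(0)|=\int_0^2\frac{e^{-(t-1)^6/(2\sigma^2t^{2\alpha})}}{\sqrt{2\pi}\,\sigma t^\alpha}\,dt\sim\frac{\sigma^{-2/3}}{\sqrt{2\pi}}\int_{\mathbb R}e^{-s^6/2}\,ds\qquad(\sigma\to0).$$
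The blow-up thus reappears as the noise vanishes.

**Example 7.2 (a controlled jump).** Let $\sigma>0$, $U=[-1,1]$, $f_0=u$, $f_1=-2u$, $g(x)=-x$ and $\mathcal T=\mathbb R$. Almost surely, a minimizer exists by Remark 3.5. Here $[H]=|p|$, so
$$p(t)=\exp\big(L^x(T)-L^x(t)\big)>0.$$
By Theorem 4.4, the optimal control equals $1$ below the interface and $-1$ above it. By Proposition 3.4, this determines the solution. The solution is adapted, so it also solves (6.1).

A formal linearization of (2.1) at the fixed control $u^*$ would multiply $dL^x$ by $p\,(f_1-f_0)(u^*)=-3u^*p$. Neither of the values $u^*=\pm1$ gives the coefficient $p$ found above. Equation (1.1) is therefore not the adjoint of the formally linearized dynamics.

## 8. Conclusion

For rough interfaces, the boundedness criterion of [6] holds for all admissible trajectories at once, and its limit is a local time. This local time drives the adjoint equation of a maximum principle that covers discontinuous dynamics and corners, with no hypothesis on the optimal path. Fractional Brownian noise satisfying (H′) produces this situation, for informed controllers and, under (H″) with a free endpoint, for adapted ones.

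We have not treated general state-dependent or controlled noise coefficients, noise that reaches an interface only through the drift, or terminal constraints for adapted controls. It would also be useful to describe the limit of the covectors as the noise vanishes. Example 7.1 suggests that their rate of growth measures the order of contact of the limiting path.
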